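# The price of a unique solution in sparse Cholesky based covariance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity in the Cholesky factor of the inverse covariance matrix is a standard route to estimation when variables outnumber observations. Convex penalized likelihoods, such as the CSCS method of Khare, Oh, Rahman and Rajaratnam, are attractive because their solution is well defined. We ask which penalties, convex or not, offer this guarantee, and what it costs. Call a penalty on a row of the Cholesky factor *well-posed* if the penalized likelihood has a unique optimum for every positive definite sample covariance matrix. We characterize these penalties, up to an arbitrarily small perturbation, by a hidden convexity property. We then consider a row with $d$ nonzero coefficients and residual variance as small as $1/\kappa$. Uniform consistency with a well-posed penalty has a sharp threshold at $n=2\kappa d\log(p/n)$, although $n\gg d\log p$ suffices without uniqueness. A new jointly convex objective function attains the threshold. Its error has the optimal order among well-posed penalties, and improves on optimally tuned CSCS by a factor of $\log\kappa$. If only the regression coefficients are wanted, convexity in the Cholesky factor costs a factor of $\sqrt\kappa$ in sample size, while uniqueness alone costs nothing.

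## 1 Introduction

Many datasets record far more variables than observations, so that the covariance matrix can be estimated only under a structural restriction. For ordered variables, a convenient restriction is sparsity of a Cholesky factor. Consider $n$ independent observations from $N_p(0,\Sigma)$, and write
$$\Sigma^{-1}=T^\top D^{-1}T=L^\top L,$$
where $T$ is unit lower triangular, $D$ is diagonal and $L=D^{-1/2}T$. Each row of $T$ encodes the regression of one variable on its predecessors, and $D$ holds the residual variances.

Huang et al. [8] place an $\ell_1$ penalty on $T$ (Sparse Cholesky). Shojaie and Michailidis [12] do the same with $D$ fixed at the identity (Sparse DAG). Khare et al. [9] show that the first objective function is nonconvex and is unbounded below when $n<p$. They penalize $L$ instead, and obtain the jointly convex method Convex Sparse Cholesky Selection (CSCS). Yu and Bien [16] combine this parametrization with a hierarchical penalty, and Lee et al. [10] derive minimax and posterior rates. These analyses keep the eigenvalues of $\Sigma$ in a bounded range. To our knowledge, none asks what the class of *all* penalties with a well defined solution can achieve.

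The objective functions above separate over rows. Fix a variable with $m$ predecessors. Let $y\in\mathbb R^n$ hold its observations, let $X\in\mathbb R^{n\times m}$ hold those of its predecessors, and put $S=(X,y)^\top(X,y)/n$. Write its row of $L$ as
$$\eta=(\phi,\rho)\in H:=\mathbb R^m\times(0,\infty).$$
Then $\beta=-\phi/\rho$ is the regression vector and $\sigma=1/\rho$ is the residual standard deviation. We use both coordinate systems on $H$. With $\langle u,v\rangle=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle$, the row objective function is
$$Q_P(\eta)=\eta^\top S\eta-2\log\rho+P(\eta)=\frac{\|y-X\beta\|_n^2}{\sigma^2}+2\log\sigma+P(\eta). \tag{1.1}$$

A *penalty* is a lower semicontinuous function $P:H\to(-\infty,\infty]$, not identically infinite, with $P(\eta)\ge -C(1+\|\eta\|_2)$ for some $C$. Sparse Cholesky uses a multiple of $\|\beta\|_1$, and CSCS uses a multiple of $\|\phi\|_1$. We call $P$ **well-posed** if $Q_P$ has exactly one minimizer for every positive definite $S$. This includes every penalty for which some change of variables makes $Q_P$ strictly convex. It is also equivalent to continuity of the estimator in $S$ (Theorem 2.1), a property advocated by Fan and Li [7].

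Nonconvexity of Sparse Cholesky in $(T,D)$ leaves open whether another parametrization, or another penalty on $T$, would repair it. The next lemma, proved in the supplement, settles this.

**Lemma 1.1.** *Let $P(\eta)=\pi(\beta)\ge0$ be a penalty that depends on $\beta$ only. Then $P$ is well-posed if and only if the set $\{\pi<\infty\}$ is convex and $e^{-\pi/2}$ is concave on it. In particular, no finite nonconstant $\pi$ is well-posed.*

In this paper we describe all well-posed penalties and determine the best accuracy that they can reach. Uniqueness forces a form of convexity. Hence a penalty that tolerates every sparse signal must also tolerate their convex hull, and once this hull contains the noise vector, the estimator overfits. We locate the sample size at which this happens, including the constant. We also construct a convex method, *Barrier Cholesky*, that is consistent down to that sample size. Table 1 compares the methods.

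| Property | Sparse Cholesky | CSCS | Barrier Cholesky | Best subset |
|---|:-:|:-:|:-:|:-:|
| Minimizer exists when $n<p$ | | + | + | + |
| Objective function convex in $L$ | | + | + | |
| Well-posed | | + | + | |
| Consistent for $n\ge(2+\delta)\kappa d\log(p/n)$ | | | + | + |
| Consistent for $n\gg d\log p$ | | | | + |

*Table 1. A "+" marks a property that holds. Consistency refers to the setting of Section 3, where no penalty has both the third and the fifth property.*

Section 2 characterizes well-posed penalties, introduces Barrier Cholesky and discusses related work in regression. Section 3 states the threshold and the optimal rates. Section 4 summarizes their consequences and limitations. Proofs are collected in the supplement.

## 2 A convex structure behind every well-posed penalty

### 2.1 Characterization of well-posed penalties

Put $G(\eta)=P(\eta)-2\log\rho$. For $t\in\mathbb R$ and $v\in\mathbb R^{m+1}$, define
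$$C_t=\{s\eta:\ s\ge1,\ G(\eta)\le t\},\qquad h_v(t)=\inf_{\eta\in C_t}(v^\top\eta)^2,$$
with $\inf\emptyset=\infty$. Thus $(\beta,\sigma)\in C_t$ exactly when $G(\beta,\sigma')\le t$ for some $\sigma'\ge\sigma$. The map $(\phi,\rho)\mapsto(\beta,\sigma)$ is projective and sends segments to segments. Convexity of a subset of $H$ therefore means the same in both coordinate systems.

**Theorem 2.1.** *Let $P$ be a penalty.*

*(i) $P$ is well-posed if and only if a minimizer of $Q_P$ can be chosen as a continuous function of $S\succ0$.*

*(ii) If $P$ is well-posed, then every set $C_t$ is convex and every function $h_v$ is convex.*

*(iii) Conversely, if every $C_t$ and every $h_v$ is convex, then $P+\delta e^{G}$ is well-posed for all $\delta>0$.*

### 2.2 The Barrier Cholesky objective function

Lemma 1.1 suggests the penalty $-2\log(1-\|\beta\|_1/B)$, which agrees with Sparse Cholesky to first order. It leaves $\hat\sigma^2$ equal to the mean squared residual, but it thresholds coefficients at a level proportional to $\sigma^2$, whereas the noise calls for $\sigma$. CSCS thresholds at the right level but inflates $\hat\sigma$. We combine the two across scales. For $B,\lambda>0$ and an integer $J\ge1$, let
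$$P_{\rm bar}(\eta)=-\frac2J\sum_{j=1}^J\log\left(1-\frac{\|\phi\|_1}{B(\rho+e^j)}\right)+2\lambda\|\phi\|_1, \tag{2.1}$$
with value $\infty$ if $\|\phi\|_1\ge B(\rho+e)$. The $j$th summand resembles CSCS for $\rho\ll e^j$ and the barrier above for $\rho\gg e^j$. It biases $\hat\sigma$ appreciably only when $\rho$ is near $e^j$, so averaging divides the bias by $J$.

The penalty (2.1) is not convex. However, $G(\eta)=\Gamma(\rho,\|\phi\|_1)$, where
$$\Gamma(\rho,s)=\frac2J\sum_{j=1}^J\Big\{-\log\big(\rho+e^j-s/B\big)+\log\big(1+e^j/\rho\big)\Big\}+2\lambda s \tag{2.2}$$
is jointly convex and is increasing in $s$. Moreover,
$$Q_{P_{\rm bar}}(\eta)\ge 2\big(\|\rho y+X\phi\|_n+\lambda\|\phi\|_1\big)-1-2\log\rho .$$
The expression in parentheses is a norm when $y\neq0$, so the sublevel sets of $Q_{P_{\rm bar}}$ are compact in $H$. This proves the following lemma.

**Lemma 2.1 (Joint convexity).** *$Q_{P_{\rm bar}}$ is jointly convex in $\eta$, and $P_{\rm bar}$ is well-posed. If $y\ne0$, a minimizer exists in $H$ for all $n$ and $m$.*

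Applying (2.1) to every row thus gives a positive definite estimate of $\Sigma$. Since $\phi$ enters the penalty only through $\|\phi\|_1$, each $\hat\beta$ lies on a lasso path.

### 2.3 Comparison and connections with regression methods

The row problem of CSCS is the estimator of Städler et al. [13]. Sun and Zhang [14] show that it can overestimate $\sigma$, which motivates the scaled or square-root lasso [1, 4, 15]. Yu and Bien [17] penalize the natural parameters, and bound the relative error of the variance estimate by a term of order $\|\beta\|_1\sigma^{-1}\sqrt{\log p/n}$. These results concern particular penalties.

Lower bounds for classes of penalties are given by Bellec [3] and Celentano and Montanari [5] under convexity, and by Zhang et al. [18] under separability. They concern penalized least squares, where the variance is not a parameter. Our Lemma S.4 is related to Bellec's noise barrier.

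Theorem 2.1 is in the tradition of the Bunt–Motzkin theorem, that a closed set in $\mathbb R^k$ with unique nearest points is convex. Its first step, through differentiability of a value function, follows that tradition (see [2]). The additional step passes from convexity in $\eta\eta^\top$ to convexity in $\eta$. It matters that uniqueness is required for every $S\succ0$, since almost sure uniqueness holds for many nonconvex penalties [6].

## 3 Asymptotic properties

We study the last row, so that $m=p-1$. The quantities $m$, $d\ge1$ and $\kappa$ vary with $n$, under the following assumptions.

- **(A1 - Design)** The entries of $X$ are independent $N(0,1)$, and $y=X\beta+\sigma\xi$, with $\xi\sim N(0,I_n)$ independent of $X$.
- **(A2 - Parameter set)** $\beta\in\mathcal B=\{\|\beta\|_0\le d,\ \|\beta\|_2\le1\}$ and $\sigma\in[\sigma_0,1]$, where $\sigma_0=\kappa^{-1/2}$. The eigenvalues of $\Sigma$ then lie in $[1/(3\kappa),3]$.
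- **(A3 - Growth)** $m\ge n^{1+\gamma}$ for a fixed $\gamma>0$, $d\log m=o(n)$, and $\kappa\to\infty$.

Define
$$\lambda_*=\sqrt{\frac{2\log(m/n)}n},\qquad w=\sqrt d\,\lambda_*,\qquad x=\frac w{\sigma_0}=\sqrt{\frac{2\kappa d\log(m/n)}n}.$$
We use one loss for $(T,D)$ and one for $T$ alone:
$$\ell=\frac{\|X(\hat\beta-\beta)\|_n}{\hat\sigma}+\Big|\frac\sigma{\hat\sigma}-1\Big|,\qquad \ell_T=\frac{\|X(\hat\beta-\beta)\|_n}{\sigma}.$$
When $\ell$ is small, $\ell^2$ is comparable to the Kullback–Leibler divergence per observation between the true and fitted laws of $y$ given $X$.

Given $X$, the *error* $\mathcal E(P)$ is the infimum of the $\epsilon>0$ with the following property. For every $(\beta,\sigma)$ in (A2), on an event of conditional probability at least $1-\epsilon$, the function $Q_P$ has a minimizer and all its minimizers satisfy $\ell\le\epsilon$. Uniform consistency in probability means $\mathcal E(P)\to0$. Define $\mathcal E_T(P)$ in the same way from $\ell_T$. The penalty may depend on $n$, $d$, $\kappa$ and all of $X$, but not on $y$.

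Both theorems hold for all large $n$, simultaneously for all $P$, on a set of designs whose probability tends to one. The constants $c,C>0$ depend only on $\gamma$ and, in Theorem 3.1(i) and (ii), on the stated limit of $x$.

**Theorem 3.1.** *Assume (A1)–(A3).*

*(i) (Too few samples) If $\liminf x>1$, then $\mathcal E(P)\ge c$ for every well-posed $P$.*

*(ii) (Enough samples) If $\limsup x<1$, then $\mathcal E(P)\ge cx/\log\kappa$ for every well-posed $P$, and*
$$\mathcal E(P_{\rm bar})\le Cx/\log\kappa .$$
*Here $J=\lfloor\frac14\log\kappa\rfloor$, $\lambda=\lambda_*/J$ and $B=\sigma_0/(\alpha\lambda_*)$, with $\alpha=\min\{2+3/\gamma,\ x^{-1/2}\}$.*

*(iii) (CSCS) $c\min\{1,x\}\le\inf_{\lambda>0}\mathcal E(2\lambda\|\phi\|_1)\le C\min\{1,x\}$.*

*(iv) (Best subset) The penalty equal to $0$ if $\|\phi\|_0\le d$, and to $\infty$ otherwise, has error at most $Cw$.*

One might hope to avoid this cost by keeping $\hat T$ and discarding $\hat D$. The next theorem shows that convexity in $L$ still has a price, but uniqueness does not.

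**Theorem 3.2.** *Assume (A1)–(A3).*

*(i) If $G$ is convex in $\eta$, then $\mathcal E_T(P)\ge c\min\{1,w(1+x)\}$.*

*(ii) Suitably tuned CSCS has $\mathcal E_T\le C\min\{1,w(1+x)\}$.*

*(iii) There is a well-posed penalty with $\mathcal E_T\le Cw$.*

Since $wx=2\sqrt\kappa\,d\log(m/n)/n$, an objective function that is convex in $L$ can estimate $T$ consistently exactly when $n\gg\sqrt\kappa\,d\log p$.

## 4 Discussion

This paper treats uniqueness of the solution as a constraint on the penalty, and computes the accuracy that remains available under it. The results have the following consequences.

(a) Neither a change of variables nor another finite nonconstant penalty on $T$ makes Sparse Cholesky well-posed (Lemma 1.1).

(b) Up to constants, the sample size that a well-posed penalized likelihood needs for $(T,D)$ is $\kappa$ times the usual $d\log p$. The scaled lasso is not subject to this bound, because its variance estimate does not come from a criterion of the form (1.1).

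(c) For $(T,D)$, CSCS is within a factor of $\log\kappa$ of the best well-posed penalty, and Barrier Cholesky removes this factor.

(d) For $T$ alone, CSCS has the optimal rate among objective functions that are convex in $L$.

The results have limitations. The upper bounds are proved for a row with independent predecessors, and the tuning of Barrier Cholesky uses $d$ and $\kappa$. The losses are in-sample. The lower bounds do not cover penalties that depend on $y$, as happens under cross-validation or standardization of the response. We have not studied finite sample performance numerically.

# Supplemental Document

## A Proof of Theorem 2.1

The lower bound on $P$ gives $G\to\infty$ as $\rho\to0$ with $\phi$ bounded. Hence the sets $\{G\le t\}$ are closed in $\mathbb R^{m+1}$. For $S\succ0$, minimizers of $Q_P$ exist and are bounded locally uniformly in $S$. Let $F(S)=\min Q_P$.

**Part (i).** Suppose that the minimizer $\eta(S)$ is always unique, and let $S_k\to S\succ0$. By lower semicontinuity, every limit point of $\eta(S_k)$ is a minimizer for $S$. So $\eta(\cdot)$ is continuous.

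Conversely, let $\eta(\cdot)$ be a continuous choice of minimizer. For small symmetric $E$,
$$\eta(S+E)^\top E\,\eta(S+E)\le F(S+E)-F(S)\le\eta(S)^\top E\,\eta(S).$$
Hence $F$ is differentiable, with
$$\nabla F(S)=\eta(S)\eta(S)^\top. \tag{S.1}$$
Any other minimizer $\eta'$ also satisfies the right-hand inequality. This forces $\eta'\eta'^\top=\nabla F(S)$, and so $\eta'=\eta(S)$, since both lie in $H$.

For part (ii) we need the following lemma.

**Lemma S.1.** *Let $P$ be well-posed, let $G(\eta_0)$ and $G(\eta_1)$ be finite, and let $0\le\theta\le1$. There is an $\eta\in H$ with*
$$\eta\eta^\top\preceq K:=(1-\theta)\eta_0\eta_0^\top+\theta\eta_1\eta_1^\top,\qquad G(\eta)\le g:=(1-\theta)G(\eta_0)+\theta G(\eta_1).$$

*Proof.* Fix $\delta>0$ and let $\Phi(S)=F(S)-\operatorname{tr}(S(K+\delta I))$. Since $F(S)\le\operatorname{tr}(SK)+g$, we have $\Phi(S)\le g-\delta\operatorname{tr}S$. Hence $\Phi$ has a maximizer $S$ on $\{S\succeq\delta I\}$.

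Put $\eta=\eta(S)$ and $R=K+\delta I-\eta\eta^\top$, so that $\nabla\Phi(S)=-R$ by (S.1). The feasible directions $zz^\top$ give $R\succeq0$. The feasible directions $\pm(S-\delta I)$ give $\operatorname{tr}(SR)=\delta\operatorname{tr}R$. Therefore
$$G(\eta)=\Phi(S)+\operatorname{tr}(SR)\le g+\delta\operatorname{tr}(K+\delta I).$$
As $\delta\to0$ these points $\eta$ stay bounded, and any limit point has the required properties. $\square$

**Part (ii).** The infimum defining $h_v(t)$ may be restricted to $\{G\le t\}$. Convexity of $h_v$ is then immediate from Lemma S.1.

Now fix $t$ such that $A=\{G\le t\}$ is nonempty. The set of symmetric matrices
$$\mathcal K=\{K:\ K\succeq\eta\eta^\top\text{ for some }\eta\in A\}$$
is closed, and it is convex by Lemma S.1. For $K\succ0$, the relation $\eta\eta^\top\preceq K$ is equivalent to $\eta^\top K^{-1}\eta\le1$.

We first show that $\eta^\top K^{-1}\eta$ has a unique minimizer $a(K)$ on $A$. Two distinct minimizers $a,a'\in H$ would be linearly independent. Lemma S.1 would give $\eta\in A$ with $\eta\eta^\top\preceq(aa^\top+a'a'^\top)/2$. The two sides differ because their ranks differ, so $\eta$ would have a smaller value. As in part (i), uniqueness implies that $a(\cdot)$ is continuous.

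Let $z\in H\setminus C_t$. If $\eta\eta^\top\preceq zz^\top$ with $\eta\in A$, then $\eta=sz$ with $0<s\le1$, which is impossible. Thus $zz^\top\notin\mathcal K$, and $K=zz^\top+\delta I\notin\mathcal K$ for some $\delta>0$. Put $a=a(K)$ and $k=a^\top K^{-1}a>1$. Then $kK$ is a boundary point of $\mathcal K$, so there is a symmetric $N\ne0$ with
$$\operatorname{tr}(NK')\ge k\operatorname{tr}(NK)\qquad\text{for all }K'\in\mathcal K.$$
We have $N\succeq0$, because $\mathcal K$ is stable under adding positive semidefinite matrices. Taking $K'=aa^\top\preceq kK$ gives $N(kK-aa^\top)=0$. The second factor has rank at least $m$, so $N=vv^\top$ for some $v\ne0$. Consequently
$$(v^\top\eta)^2\ge k\,v^\top Kv>(v^\top z)^2\qquad\text{for all }\eta\in A. \tag{S.2}$$

It remains to show that $v^\top\eta$ has one sign on $A$. The function $K'\mapsto v^\top a(K')$ is continuous and nonzero on the connected cone $\{K'\succ0\}$, so we may assume that it is positive. Let $\eta\in A$. The point $a_\delta=a(\eta\eta^\top+\delta I)$ satisfies $a_\delta a_\delta^\top\preceq\eta\eta^\top+\delta I$. Any limit point as $\delta\to0$ lies in $A$ and is a positive multiple of $\eta$. Hence $v^\top\eta>0$.

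By (S.2), the half-space $\{\eta:v^\top\eta>v^\top z\}$ now contains $C_t$. So $z$ is outside the convex hull of $C_t$, and $C_t$ is convex.

**Part (iii).** Fix $S\succ0$ and let
$$\psi(t)=\inf_{\eta\in C_t}\eta^\top S\eta=\inf_{G(\eta)\le t}\eta^\top S\eta .$$
If $C_t$ is nonempty, it is closed and convex, so the infimum is attained at a unique point $a$, and $a^\top S\eta\ge a^\top Sa$ on $C_t$. The Cauchy–Schwarz inequality and the choice $v=Sa/\sqrt{a^\top Sa}$ give
$$\psi(t)=\sup\{h_v(t):\ v^\top S^{-1}v\le1\}.$$
Thus $\psi$ is convex. Let $\eta$ minimize $\eta^\top S\eta+G+\delta e^G$. Then $t=G(\eta)$ minimizes the strictly convex function $\psi(t)+t+\delta e^t$, and $\eta$ attains $\psi(t)$. This determines first $t$ and then $\eta$. $\square$

## B Proof of Lemma 1.1

Put $f=e^{-\pi/2}$. Then $C_t=\{(\beta,\sigma):0<\sigma\le e^{t/2}f(\beta)\}$, and necessity follows from Theorem 2.1(ii).

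Conversely, if $f$ is concave on the convex set $\{f>0\}$, then its perspective $\rho f(-\phi/\rho)$ is concave. So $G=-2\log(\rho f(-\phi/\rho))$ is convex, and $Q_P$ is strictly convex for $S\succ0$. The last assertion holds because a positive concave function on $\mathbb R^m$ is constant. $\square$

## C Proof of Theorem 3.1

Write $\mathcal M=X\mathcal B$, $\Lambda=\log(1/\sigma_0)$ and $\lambda_0=\sqrt{(\log m)/n}$. By (A3), $\lambda_0\asymp\lambda_*$ and $\sqrt d\,\lambda_0\to0$. Note that $a\mathcal M\subset\mathcal M$ for $0\le a\le1$.

**Lemma S.2.** *There is a sequence $\delta_n\to0$ such that, with probability tending to one, $X$ has the following properties.*

*(D1) $\|\mu\|_n\le1+\delta_n$ for all $\mu\in\mathcal M$.*

*(D2) $\|u\|_2\le4\|Xu\|_n+36\lambda_0\|u\|_1$ for all $u\in\mathbb R^m$.*

*(D3) With conditional probability at least $0.9$, some $\nu\in\operatorname{conv}\mathcal M$ satisfies $\|\nu-w\xi\|_n\le\delta_nw$.*

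*Proof.* An $n\times d$ standard Gaussian matrix has norm above $\sqrt n+\sqrt d+s$ with probability at most $e^{-s^2/2}$. A union bound over supports, with $s^2=4d\log m$, gives (D1).

Theorem 1 of [11], for identity covariance, states that with probability at least $1-c'e^{-cn}$, one has $\|Xu\|_n\ge\frac14\|u\|_2-9\lambda_0\|u\|_1$ for all $u$. This is (D2).

For (D3), condition on $\xi$. The variables $Z_j=X_j^\top\xi/\|\xi\|_2$ are independent $N(0,1)$. They are independent of the matrix $X^\perp$ obtained by projecting the columns $X_j$ orthogonally to $\xi$. Let $I$ index the $n$ largest $Z_j$, let $\bar Z$ be their average, and put $z=\sqrt{2\log(m/n)}$. For fixed $\delta\in(0,1)$, the number of $Z_j$ above $(1-\delta)z$ is binomial, with mean of larger order than $n$. Hence $\bar Z\ge(1-o_P(1))z$.

The vector $b=(\sqrt d/n)\mathbf 1_I$ is the average of the vectors $d^{-1/2}\mathbf 1_{I'}$ over $I'\subset I$ with $|I'|=d$. So $Xb\in\operatorname{conv}\mathcal M$, and
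$$Xb=\frac{\bar Z}{z\|\xi\|_n}\,w\xi+X^\perp b,\qquad E\|X^\perp b\|_n^2\le\frac dn=o(w^2).$$
Therefore $\nu=\min\{1,z\|\xi\|_n/\bar Z\}\,Xb$ satisfies $\|\nu-w\xi\|_n=o_P(w)$. Markov's inequality gives the conditional statement. $\square$

From now on $X$ is fixed and satisfies (D1)–(D3), and $n$ is large.

### C.1 Lower bounds

Let $P$ be well-posed, and suppose that $\mathcal E(P)<\epsilon$, where $5/\sqrt n\le\epsilon\le\epsilon_0$ and $\epsilon_0$ is a small absolute constant. For small $c$, each lower bound claimed in Section 3 lies in this range, because $\sqrt n\,w\to\infty$ and $\sqrt\kappa/\Lambda\to\infty$. It therefore suffices to bound such an $\epsilon$ from below.

We index parameters by $(\mu,\sigma)\in\mathcal M\times[\sigma_0,1]$, and now write $F(y)=\inf Q_P$. Call $\xi$ *good* for $(\mu,\sigma)$ if $|\|\xi\|_n-1|\le\epsilon$ and the response $y=\mu+\sigma\xi$ has a minimizer with $\ell\le\epsilon$. The normalized residual $r=(y-X\hat\beta)/\hat\sigma$ then satisfies
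$$\|r-\xi\|_n\le2\epsilon. \tag{S.3}$$
The condition on $\|\xi\|_n$ fails with probability at most $2/(n\epsilon^2)<0.1$. Hence any collection of at most $1/(2\epsilon)$ parameter points has a common good $\xi$, which can be chosen in any prescribed event of probability at least $0.9$.

For arbitrary $\mu\in\mathbb R^n$ and $\sigma>0$, define
$$U(\mu,\sigma)=\inf\big\{G(\beta',\sigma'):\ \sigma\le(1+\epsilon)\sigma',\ \|X\beta'-\mu\|_n\le\epsilon\sigma'\big\}.$$
This function is nondecreasing in $\sigma$. It is also *quasiconvex*: its value at a convex combination of points is at most its largest value at those points. Indeed, the constraints are jointly convex in $(\mu,\sigma,\beta',\sigma')$ and are preserved when $\sigma'$ increases, and each $C_t$ is convex by Theorem 2.1. This is the only use of well-posedness.

By the triangle inequality, for all $y$, $\mu$ and $\sigma$,
$$F(y)\le U(\mu,\sigma)+\big((1+\epsilon)\|y-\mu\|_n/\sigma+\epsilon\big)^2. \tag{S.4}$$
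If $\xi$ is good for $(\mu,\sigma)$, then the minimizer is feasible in the definition of $U$, so $U(\mu,\sigma)\le F(\mu+\sigma\xi)-\|r\|_n^2$. With (S.3) and (S.4), this gives
$$F(\mu+\sigma\xi)=U(\mu,\sigma)+1+O(\epsilon). \tag{S.5}$$
In particular, $U$ is finite at parameter points. The next lemma shows that accuracy forces $U$ to behave like $2\log\sigma$.

**Lemma S.3.** *There is an absolute constant $C_1$ such that, for $\mu\in\mathcal M$ and $\sigma,\sigma'\in[\sigma_0,1]$,*
$$\Big|U(\mu,\sigma')-U(\mu,\sigma)-2\log\frac{\sigma'}\sigma\Big|\le C_1\epsilon\Big(1+\Big|\log\frac{\sigma'}\sigma\Big|\Big),\qquad|U(\mu,1)-U(0,1)|\le C_1\epsilon.$$

*Proof.* Let $\xi$ be good for $(\mu,\sigma)$, and put $y=\mu+\sigma\xi$. Use the minimizer for $y$ as a competitor for $y+\sigma z$. By (S.3),
$$F(y+\sigma z)-F(y)\le\Big\|r+\frac\sigma{\hat\sigma}z\Big\|_n^2-\|r\|_n^2\le2\langle\xi,z\rangle+C\big(\epsilon\|z\|_n+\|z\|_n^2\big). \tag{S.6}$$

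Let $N=\lfloor1/(4\epsilon)\rfloor$. Suppose first that $|\log(\sigma'/\sigma)|\le1$, and put $h=N^{-1}\log(\sigma'/\sigma)=O(\epsilon)$. Choose $\xi$ good for all the points $(\mu,\sigma e^{kh})$, $0\le k\le N$. Apply (S.6) between neighbouring points in both directions, with $z=(e^{\pm h}-1)\xi$. Each step changes $F$ by $2h+O(\epsilon^2)$. Summing and using (S.5) proves the first bound in this case. The general case follows by subdivision.

For the second bound, choose $\xi$ good for all the points $(k\mu/N,1)$, $0\le k\le N$, with $|\langle\xi,\mu\rangle|\le2\epsilon$. The last event has probability at least $0.9$, by (D1) and Chebyshev's inequality. By (S.6) with $z=\pm\mu/N$, each step changes $F$ by $O(\epsilon^2)$. Sum and use (S.5) again. $\square$

In the other direction, $U$ must grow with $\mu$, or the estimator would fit the noise. For $0<a\le1$, define
$$M(a)=\sup_{\mu\in\mathcal M}U(a\mu,\sigma_0)-U(0,\sigma_0).$$

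**Lemma S.4.** *If $z=ax\le1$, then $M(a)\ge2z-z^2-C(\epsilon+\delta_nz)$.*

*Proof.* Choose $\xi$ good for $(0,\sigma_0)$ and in the event of (D3), and put $y=\sigma_0\xi$. Quasiconvexity gives $U(a\nu,\sigma_0)\le U(0,\sigma_0)+M(a)$. Also,
$$\|y-a\nu\|_n/\sigma_0\le(1-z)(1+\epsilon)+\delta_nz .$$
Comparing (S.5) at $(0,\sigma_0)$ with (S.4) at $(a\nu,\sigma_0)$ yields $1\le M(a)+(1-z)^2+C(\epsilon+\delta_nz)$. $\square$

**Lower bound in (ii).** Apply Lemma S.3 along the path $(\mu,\sigma_0)$, $(\mu,1)$, $(0,1)$, $(0,\sigma_0)$. This gives $M(1)\le C\epsilon\Lambda$. Lemma S.4 gives $M(1)\ge x/2-C\epsilon$. Hence $\epsilon\ge cx/\Lambda$.

**Part (i).** The factor $\Lambda$ must now be removed, and we do this by using quasiconvexity across scales. Fix $\delta\in(0,1]$ with $x\ge1+\delta$, and assume that $\omega=C_1\epsilon\le1/16$. For $0\le s\le\Lambda$, put $V(\mu,s)=\frac12U(\mu,\sigma_0e^s)$. Let $\Pi(a,s)$ be the statement
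$$V(a\mu,0)\le V(0,s)\qquad\text{for all }\mu\in\mathcal M.$$
It remains true when $a$ decreases. Lemma S.3 gives $V(\mu,0)\le V(0,\Lambda)-\Lambda+\omega(2+\Lambda)$, so $\Pi(1,\Lambda)$ holds.

Assume $\Pi(a,s)$, and let $0<j\le s$. Combine the points $(a\mu,\sigma_0)$ and $(0,\sigma_0e^s)$ with weights $1-e^{-j}$ and $e^{-j}$. Quasiconvexity and monotonicity of $U$ give
$$V\big((1-e^{-j})a\mu,\ s-j\big)\le V(0,s).$$
Applying Lemma S.3 to both sides, we obtain, for $0\le s'\le s$,
$$V\big((1-e^{-j})a\mu,\ 0\big)\le V(0,s')+j-s'+2\omega(1+s). \tag{S.7}$$
For $s\ge1$, the choice $j=s/4$ and $s'=s/2$ shows that
$$\Pi(a,s)\ \Longrightarrow\ \Pi\big((1-e^{-s/4})a,\ s/2\big).$$

Choose $s_0=s_0(\delta)\ge1$ so large that
$$(1+\delta)\prod_{k\ge1}\big(1-e^{-2^ks_0/4}\big)\ge1+\delta/2 .$$
Since $\Lambda\to\infty$, we may start from $\Pi(1,\Lambda)$ and halve $s$ until it lies in $[s_0,2s_0)$. This gives $\Pi(a,s)$ with $ax\ge1+\delta/2$. Decrease $a$ so that equality holds.

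Now use (S.7) with $s'=0$ and $1-e^{-j}=\tau:=\delta/10$. It gives
$$M(\tau a)\le-2\log(1-\tau)+4\omega(1+2s_0)\le2\tau+2\tau^2+Cs_0\epsilon.$$
Lemma S.4, with $z=\tau(1+\delta/2)$, gives
$$M(\tau a)\ge2\tau+\delta\tau-\tfrac94\tau^2-C(\epsilon+\delta_n).$$
Hence $\delta^2/20\le C(s_0\epsilon+\delta_n)$, and so $\epsilon\ge c(\delta)$.

**Lower bound in (iii).** For $P=2\lambda\|\phi\|_1$, optimality in $\phi$ and along the ray through $\hat\eta$ gives
$$\|X^\top r/n\|_\infty\le\lambda,\qquad\|r\|_n^2+\lambda\|\hat\beta\|_1/\hat\sigma=1. \tag{S.8}$$
Take $\xi$ good for $(0,\sigma_0)$ and in the event of (D3). Then $\lambda\sqrt d\ge\langle r,\nu\rangle\ge w/2$.

Next let $\beta$ have $d$ entries equal to $d^{-1/2}$, and take $\xi$ good for $(X\beta,\sigma_0)$. By (S.3) and (S.8), $\lambda\|\hat\beta\|_1\le C\epsilon\sigma_0$. If $\|\hat\beta\|_1\le\sqrt d$, then (D2) gives $\|\hat\beta-\beta\|_2\le8\epsilon+72\lambda_0\sqrt d\le1/2$. So in every case $\|\hat\beta\|_1\ge\sqrt d/2$. It follows that $w/4\le C\epsilon\sigma_0$, that is, $\epsilon\ge cx$. The matching upper bound is proved in Section D.

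*Remark.* The lower bounds in (i) and (ii) extend in two ways.

First, they hold for the last row of any minimizer of $\operatorname{tr}(LSL^\top)+\mathcal G(L)$ with $\mathcal G$ convex, even if $\mathcal G$ couples the rows. Minimizing over the other rows leaves a convex $G$ that depends only on $X$, so $U$ is again quasiconvex.

Second, they hold for any translate $\beta^0+\mathcal B$, since translation of $\beta$ is a linear change of $\eta$ that fixes $\rho$. With $\|\beta^0\|_2=2$, all marginal variances lie in $[1,10]$.

### C.2 Upper bounds

**Upper bound in (ii).** Put $\epsilon_n=x/\Lambda$, $q=\sqrt d/B=\alpha x$ and $\lambda_1=\sqrt\alpha\,\lambda_*$. Since $q\le\sqrt x$, there is a fixed $\delta\in(0,1)$ with $q\le1-\delta$ and $\sqrt\alpha\ge1+4\delta$.

We first control the noise. Let $\zeta^2=\sum_j(|\langle X_j,\xi\rangle|-\lambda_1)_+^2$, so that
$$|\langle\xi,Xu\rangle|\le\lambda_1\|u\|_1+\zeta\|u\|_2\qquad\text{for all }u. \tag{S.9}$$
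A standard normal $Z$ satisfies $E(|Z|-s)_+^2\le e^{-s^2/2}$ for $s\ge0$. By (D1),
$$E\zeta^2\le2(m/n)^{1-\alpha/(1+\delta_n)^2}.$$
If $\alpha=2+3/\gamma$, this is at most $2n^{-3}$, while $\epsilon_n\ge n^{-1/2}$. Otherwise it is at most $2n^{-\gamma\delta}$, while $\epsilon_n\ge c/\log n$, because $x$ is then bounded below and $\kappa\le n$. In both cases $E\zeta^2\le\epsilon_n^3$. Also, $n\epsilon_n^2/\log n\to\infty$. By Markov's inequality and the chi-squared tail bound, with probability at least $1-2\epsilon_n$,
$$\zeta\le\epsilon_n,\qquad\big|\|\xi\|_n^2-1\big|\le\epsilon_n. \tag{S.10}$$

Let $\eta^*=(\phi^*,\rho^*)$ be the true row. Then $s^*=\|\phi^*\|_1\le qB\rho^*$. Evaluate the derivatives of (2.2) at $(\rho^*,s^*)$, and set
$$\bar\lambda=\tfrac12\partial_s\Gamma=\frac1J\sum_{j=1}^J\frac1{B(\rho^*+e^j)-s^*}+\lambda,$$
$$\bar b=1+\tfrac12(\rho^*\partial_\rho\Gamma+s^*\partial_s\Gamma)=\frac1J\sum_{j=1}^J\frac{s^*e^j}{(\rho^*+e^j)\big(B(\rho^*+e^j)-s^*\big)}+\lambda s^*.$$
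We have $\rho^*\le1/\sigma_0$, $\sigma_0e^J\to0$, $\sum_je^{-j}\le1$ and $\sum_j\rho^*e^j/(\rho^*+e^j)^2\le4$. Therefore
$$\bar\lambda\ge\frac{\alpha\lambda_*}{1+\sigma_0e^J}\ge(1+3\delta)\lambda_1,\qquad\sqrt d\,\bar\lambda\le\frac{q+w}J\le C\epsilon_n,\qquad0\le\bar b\le\frac{4q/\delta+x}J\le C\epsilon_n. \tag{S.11}$$

Write any $\eta\in H$ as $t\eta^*+(u,0)$ with $t>0$. Then $\rho y+X\phi=t\xi+Xu$, and the loss of $\eta$ is $\ell=\|Xu\|_n+|t-1|$. Sparsity of $\phi^*$ gives $\|\phi\|_1-ts^*\ge\|u\|_1-2\sqrt d\|u\|_2$. By convexity of $\Gamma$, the function $Q=Q_{P_{\rm bar}}$ satisfies
$$\begin{aligned}Q(\eta)-Q(\eta^*)\ge{}&(t-1)^2\|\xi\|_n^2+\|Xu\|_n^2+2(t-1)\big(\|\xi\|_n^2-1+\bar b\big)\\&+2t\langle\xi,Xu\rangle+2\bar\lambda\big(\|u\|_1-2\sqrt d\|u\|_2\big).\end{aligned}$$
Suppose that $Q(\eta)\le Q(\eta^*)$ and $t\le1+\delta$. Then (S.9)–(S.11) give
$$\tfrac12(t-1)^2+\|Xu\|_n^2+4\delta\lambda_1\|u\|_1\le C\epsilon_n\big(|t-1|+\|u\|_2\big).$$
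Bound $\|u\|_2$ by (D2). The resulting multiple of $\|u\|_1$ is absorbed on the left, because $\epsilon_n\lambda_0=o(\lambda_1)$. Thus $\ell^2\le C\epsilon_n\ell$, that is, $\ell\le C\epsilon_n$.

If the convex set $\{Q\le Q(\eta^*)\}$ contained a point with $t>1+\delta$, it would contain one with $t=1+\delta$. That point would have $\delta\le\ell\le C\epsilon_n$, which is false for large $n$. Minimizers exist almost surely by Lemma 2.1, so $\mathcal E(P_{\rm bar})\le C\epsilon_n$.

**Part (iv).** Here $\hat\beta$ is a best subset least squares solution, and $\hat\sigma=\|y-X\hat\beta\|_n$ is almost surely positive. The vector $v=X(\hat\beta-\beta)/\sigma$ satisfies $\|v\|_n^2\le2\langle\xi,v\rangle$, and lies in one of at most $m^{2d}$ fixed subspaces of dimension at most $2d$.

By Gaussian concentration and a union bound, with probability at least $1-1/n$, all projections of $\xi$ on these subspaces have $\|\cdot\|_n$-norm at most $C\sqrt d\,\lambda_0$, and $|\|\xi\|_n-1|\le C\lambda_0$. Then $\|v\|_n\le Cw$ and $|\hat\sigma/\sigma-1|\le Cw$. $\square$

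## D Proof of Theorem 3.2

**Lemma S.5.** *Let $G$ be convex in $\eta$. For $k=1,2$, let $\hat\eta_k$ be a minimizer for the response $y_k$, with fitted values $\hat\mu_k=X\hat\beta_k$ and residual $R_k=y_k-\hat\mu_k$. Then*
$$\langle R_1-R_2,\ \hat\mu_2-\hat\mu_1\rangle\le\big(\|R_1\|_n-\|R_2\|_n\big)^2.$$

*Proof.* Let $\rho_k$ be the last coordinate of $\hat\eta_k$. Optimality of $\hat\eta_1$ and convexity of $G$ give
$$G(\hat\eta_2)-G(\hat\eta_1)+2\big\langle\rho_1R_1,\ \rho_2(y_1-\hat\mu_2)-\rho_1R_1\big\rangle\ge0.$$
Add the inequality with the indices exchanged, and divide by $2\rho_1\rho_2$. This gives
$$\langle R_1-R_2,\hat\mu_2-\hat\mu_1\rangle\le\|R_1\|_n^2+\|R_2\|_n^2-\frac{\rho_1}{\rho_2}\|R_1\|_n^2-\frac{\rho_2}{\rho_1}\|R_2\|_n^2.$$
The two subtracted terms sum to at least $2\|R_1\|_n\|R_2\|_n$. $\square$

**Part (i).** Suppose that $\mathcal E_T(P)<\epsilon$, with $5/\sqrt n\le\epsilon\le\epsilon_0$. Define good vectors as in Section C.1, with $\ell_T$ in place of $\ell$.

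Put $\sigma_1=\sigma_0+w/8\le1$. Let $y_1=\sigma_1\xi$, where $\xi$ is good for $(0,\sigma_1)$ and lies in the event of (D3). Then $\langle R_1,\nu\rangle\ge\sigma_1w/2$, so some $\mu\in\mathcal M$ has $\langle R_1,\mu\rangle\ge\sigma_1w/2$.

With this $\mu$ fixed, choose $\xi'$ good for $(\mu,\sigma_0)$ with $|\langle\xi',\mu\rangle|\le2\epsilon$, and let $y_2=\mu+\sigma_0\xi'$. Then
$$\langle R_2,\mu\rangle\le4\epsilon\sigma_0,\qquad\|\hat\mu_2-\hat\mu_1-\mu\|_n\le2\epsilon\sigma_1,\qquad\|R_1\|_n-\|R_2\|_n=w/8+O(\epsilon\sigma_1).$$
Lemma S.5 gives
$$\sigma_1w/2\le(w/8)^2+C\epsilon(\sigma_0+\sigma_1^2).$$
Now $(w/8)^2\le\sigma_1w/8$, $\sigma_1\ge\sigma_0(1+x)/8$ and $\sigma_1^2\le\sigma_0(2+wx)$. Hence $w(1+x)\le C\epsilon(1+wx)$, which implies $\epsilon\ge c\min\{1,w(1+x)\}$.

**A lasso bound.** With probability at least $1-1/n$, we have $\|X^\top\xi/n\|_\infty\le3\lambda_0$ and $|\|\xi\|_n-1|\le3\lambda_0$. Work on this event, and put $\lambda=12\lambda_0$. For $\tau\ge\sigma/2$, let $b(\tau)$ be any minimizer of $\|y-Xb\|_n^2+2\lambda\tau\|b\|_1$, and put $u=b(\tau)-\beta$. Comparison with $\beta$ gives
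$$\|Xu\|_n^2+\lambda\tau\|u\|_1\le4\lambda\tau\sqrt d\,\|u\|_2.$$
Since $\sqrt d\,\lambda_0\to0$, (D2) yields
$$\|X(b(\tau)-\beta)\|_n\le16\lambda\tau\sqrt d. \tag{S.12}$$
In particular, for $\tau\in\{\sigma/2,2\sigma\}$, the residual $R=y-Xb(\tau)$ satisfies $0.8\sigma<\|R\|_n<1.2\sigma$.

**Part (ii).** Let $P=2\lambda\|\phi\|_1$. A minimizer exists by the argument for Lemma 2.1, and each minimizer has the form $(b(\hat\sigma),\hat\sigma)$.

Consider the point $(b(\sigma/2),\sigma/2)$, at which $\rho=2/\sigma$. It is optimal in $\phi$, and the nonsmooth term of $Q_P$ involves only $\phi$. Hence $(0,\partial_\rho Q_P)$ is a subgradient there. The lasso optimality conditions give $\langle R,y\rangle\ge\|R\|_n^2$, so
$$\partial_\rho Q_P=2\rho\langle R,y\rangle-2/\rho>0.$$
Thus every minimizer has $\hat\sigma\ge\sigma/2$. Next, by (S.8) and comparison with $\beta$,
$$\|y-X\hat\beta\|_n^2\le\hat\sigma^2=\|y-X\hat\beta\|_n^2+\lambda\hat\sigma\|\hat\beta\|_1\le\sigma^2\|\xi\|_n^2+2\lambda\hat\sigma\sqrt d.$$
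It follows that
$$\|\xi\|_n-\ell_T\le\hat\sigma/\sigma\le\|\xi\|_n+Cx.$$
Now (S.12) gives $\ell_T\le Cw(1+x)$, and therefore $\ell\le Cx$ when $x$ is small. Since $\mathcal E$ and $\mathcal E_T$ never exceed one, this proves part (ii) and the upper bound in Theorem 3.1(iii).

**Part (iii).** Take $P(b,\sigma')=\sigma'^2-2\log\sigma'+2\lambda\|b\|_1$. With $\tau=\sigma'^2$,
$$Q_P=\frac{\|y-Xb\|_n^2}\tau+\tau+2\lambda\|b\|_1.$$
This is the scaled lasso criterion of [1, 15], with the variance parameter standing in for the standard deviation. Minimizing over $\tau$ leaves $2\|y-Xb\|_n+2\lambda\|b\|_1$, which is strictly convex when $S\succ0$. So $P$ is well-posed.

The criterion is jointly convex in $(b,\tau)$. Its partial derivative in $\tau$ is $1-\|R\|_n^2/\tau^2$, which at the points $(b(\tau),\tau)$ is negative for $\tau=\sigma/2$ and positive for $\tau=2\sigma$. By the subgradient argument of part (ii), minimizers exist and have $\tau\in[\sigma/2,2\sigma]$. Then (S.12) gives $\ell_T\le32\lambda\sqrt d\le Cw$. $\square$
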